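# Switching Back to Hidden Markov Models: Sleeping Pays Once, Freezing Pays Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction with expert advice one may compare to a reference scheme that partitions the data into $k$ cells and predicts each cell with an expert trained on that cell alone. If the partition switches $m$ times in $T$ rounds, a mixture over all partitions has regret about $\log(kT/m)$ per switch, but takes exponential time. Efficient algorithms are known when the experts are hidden Markov models. They encode every switch time twice, at an additional cost of $\log(T/m)$ per switch.

We show that the need for this second payment depends on what an expert does outside its cell. If its state keeps evolving (sleeping), a polynomial-time algorithm reduces the additional cost to $\log\log n+O(1)$ for $n$ hidden states. A variant runs in time nearly linear in $T$. If its state is held fixed (freezing), then no polynomial-time algorithm saves a constant fraction of the second payment, assuming the conjectured hardness of noisy 4-XOR. Under the same assumption the cost $\log\log n$ for sleeping is optimal, including its constant.

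## 1 Introduction

A forecaster in *prediction with expert advice* combines the predictions of several experts, round by round. Its *regret* is the amount by which its total loss exceeds that of a *reference scheme* chosen in hindsight. The fixed-share algorithm of Herbster and Warmuth (1998) has small regret against schemes that use one expert on each segment of the data. Koolen and Van Erven (2010a) let every expert learn from its own segment only. They showed that fixed share handles such *local learners* with the same regret bound, and usually at the same speed, if they are hidden Markov models (HMMs).

### 1.1 Local Learners that Return

Their paper ends with a more demanding scheme, in which an expert may be interrupted and later resumed:

- (a) Partition the rounds into at most $k$ cells, with at most $m$ switches between cells.
- (b) Give each cell a fresh copy of some learning expert.
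- (c) Add up the losses, where each copy sees only the outcomes in its cell.

Here too there are two versions. A *sleeping* expert makes state transitions in all rounds. A *frozen* expert makes them only in its own rounds.

**Example: A Shared Line.** Several senders take turns on one line, and we are not told who is sending. If they transmit live measurements, sleeping is the right model. If they transmit stored files, freezing is. Now suppose that each file ends in a checksum. That checksum depends on exactly which rounds belonged to the sender, so every hidden switch time affects *two* checksums. An unbounded forecaster pays for the switch time once. To do the same, an efficient forecaster has to solve a large system of checksum equations.

### 1.2 Paying Twice

Mixing over all partitions costs $\log(kT/m)+O(1)$ per switch. For black-box experts, Bousquet and Warmuth (2002) gave an efficient algorithm that costs about $\log(T/m)$ more. Koolen, Adamskiy and Warmuth (2012) explained the difference: one expert pays to fall asleep and another pays to wake up. Robinson and Herbster (2021) avoid the second payment on an expert's first appearance, and list the remaining gap as an open problem. The extension to frozen and sleeping HMMs by Koolen and Van Erven (2010b) also pays twice, and has the same bound for both versions.

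Finding the best partition in hindsight is NP-hard (Bousquet and Warmuth, 2002), as is exact inference for interleaved HMMs (Landwehr, 2008). These facts do not limit regret, because a forecaster need not find a partition. Assos, Brahmbhatt and Hazan (2026) do prove a computational lower bound on regret for recurring comparators. It concerns points in a high-dimensional convex set, whereas our algorithms may take time polynomial in the total number of hidden states.

### 1.3 The Price of Efficiency

We find the additional cost per switch that polynomial-time algorithms must pay in the worst case. Let $n$ be the total number of hidden states.

| Scheme | Achievable | Not achievable for any $\rho<1$ (conditionally) |
|---|---|---|
| Freezing | $\log(T/m)+O(1)$ (known) | $\rho\log(T/m)$ |
| Sleeping | $\log\log n+O(1)$ | $\rho\log\log n$ |

**Main Result: Sleeping Pays Once.** Our algorithm never guesses when an expert was interrupted. It forecasts the hidden state at certain *future* times and keeps the running maximum of each forecast. One maximum covers all interruption times, and financing it costs only a factor $1+\log n$ in weight (Theorem 2). This result is unconditional. It includes black-box experts, which have one state each.

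**Main Result: Freezing Pays Twice.** We turn the checksum example into a reduction from noisy XOR (Theorem 3). The sharp constants use the conjectured threshold for 4-XOR. A much weaker assumption gives both lower bounds up to a constant factor, which already separates freezing from sleeping.

**Borrowed Ideas.** Our weight accounting is that of specialists (Freund et al., 1997; Koolen et al., 2012). Running maxima are financed by the pathwise form of Doob's inequality, known from the hedging of lookback options (Dawid et al., 2011; Acciaio et al., 2013). Turning a learner into a statistical test is standard (Daniely et al., 2014; Assos et al., 2026). Our reuse of variables along complete bipartite graphs resembles the tests of Samorodnitsky and Trevisan (2000).

### 1.4 Overview

Section 2 fixes notation. Section 3 defines the reference schemes and reviews the standard bounds. Section 4 constructs and analyses the algorithm for sleeping. Section 5 proves both lower bounds with a single reduction.

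## 2 Preliminaries: Prediction With Expert Advice

In round $t=1,\ldots,T$ a set of *base experts* announce distributions on the outcome space. We then announce a distribution $P_t$, and the outcome $x_t$ is revealed. No assumptions are made about outcomes or base experts.

**Log Loss.** Our loss is $-\log P_t(x_t)$. Logarithms are natural unless marked otherwise.

**Partitions.** A partition $\mathbb C$ divides $\{1,\ldots,T\}$ into *cells*. It has a *switch* at $t$ if $t$ and $t+1$ lie in different cells. The *segments* of a cell are its maximal runs of consecutive rounds. A $(k,m)$-partition has at most $k$ cells and at most $m$ switches. We assume $1\le m<T$ and $k\le m+1$.

**Vectors.** Weights are nonnegative row vectors, and $|a|$ is the sum of the entries of $a$. The product $\circ$, maxima, logarithms and inequalities apply entrywise.

## 3 Expert Hidden Markov Models

An *expert hidden Markov model* (EHMM; Koolen and De Rooij, 2008) is a Markov chain in which each state $q$ specifies a mixture of base experts. We write $p_t^q$ for the prediction of that mixture in round $t$. Ordinary HMMs are the case in which $p_t^q$ does not depend on $t$.

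Let $h$ be an EHMM with state sequence $Q_1,Q_2,\ldots$. Its sleeping and freezing probabilities on a cell $C=\{t_1<t_2<\cdots\}$ are

$$h^{\rm sl}_C(x_C)=\mathbb E\prod_i p_{t_i}^{Q_{t_i}}(x_{t_i}),\qquad h^{\rm fr}_C(x_C)=\mathbb E\prod_i p_{t_i}^{Q_i}(x_{t_i}).$$

**Definition 1 (Regret).** Let $\mathcal H$ be a set of EHMMs with $n$ states in total. For a partition $\mathbb C$ and experts $h_C\in\mathcal H$, the sleeping regret is

$$R^{\rm sl}=\sum_{t=1}^T-\log P_t(x_t)-\sum_{C\in\mathbb C}-\log (h_C)^{\rm sl}_C(x_C).$$

The freezing regret $R^{\rm fr}$ is defined likewise. Given a prior $w$ on $\mathcal H$, the *selection cost* is $\mathrm{Sel}=\sum_C-\log w(h_C)$.

The Bayesian mixture of $\mathcal H$ is itself an EHMM, on the disjoint union of the state spaces. Let $\pi$ be its initial distribution and $A$ its transition matrix. Our algorithms *predict with weights* $\lambda$, which means that $P_t=\sum_q\lambda(q)p_t^q/|\lambda|$. With $r_t(q)=p_t^q(x_t)/P_t(x_t)$, this gives

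$$|\lambda\circ r_t|=|\lambda|.\tag{1}$$

The *forward vectors* of a cell $C$ are $g_1=\pi$ and

$$g_{t+1}=\begin{cases}(g_t\circ r_t)A&t\in C,\\ g_tA&t\notin C\text{, sleeping},\\ g_t&t\notin C\text{, freezing}.\end{cases}$$

Then $G_C=|g_{T+1}|$ is the mixture's probability of $x_C$ divided by $\prod_{t\in C}P_t(x_t)$. Keeping only the term for $h_C$ in that mixture gives, in either scheme,

$$R\le\sum_{C\in\mathbb C}\log G_C+\mathrm{Sel}.\tag{2}$$

We assume that $P_t(x_t)>0$. In both algorithms below, the weights dominate a positive multiple of the current cell's forward vector, so otherwise the reference loss is infinite.

### 3.1 Standard Loss Bounds

There are at most $(ekT/m)^m$ different $(k,m)$-partitions. Mixing uniformly over them gives, in either scheme,

$$R\le m\log\frac{kT}{m}+m+\mathrm{Sel}.\tag{3}$$

The first term is necessary. Take $k\ge2$ one-state experts, each certain of a different symbol. At least $\binom{T-1}{m}(k-1)^m$ sequences have reference loss zero, so every forecaster has regret at least $m\log(kT/m)-O(m)$ on one of them.

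The next bound is essentially known (Koolen and Van Erven, 2010b; Koolen et al., 2012). Its proof introduces the method of tracing weight through an algorithm. We use $1-\alpha\ge4^{-\alpha}$ for $0\le\alpha\le\frac12$.

**Theorem 1.** *An algorithm using $O(n^2)$ operations per round guarantees, for all $(k,m)$-partitions,*

$$R^{\rm fr}\le m\log\frac{kT}{m}+m\log\frac Tm+5m+\mathrm{Sel}.$$

*Proof.* Put $\alpha=m/(2kT)$ and $\beta=m/(2T)$, and start from $a=v=\pi/2$. In each round, predict with $a$ and set $a\gets(a\circ r_t)A$. Then simultaneously move a fraction $\beta$ of $a$ to $v$ and a fraction $\alpha$ of $v$ to $a$. By (1), we always have $|a|+|v|=1$.

Fix a cell. By induction, at the start of round $t$ we have $a\ge\gamma_tg_t$ if $t\in C$, and $v\ge\gamma_tg_t$ otherwise. Here $\gamma_1=\frac12$, and $\gamma_t$ is multiplied by $\alpha$ on entering $C$, by $\beta$ on leaving, by $1-\beta$ on staying inside and by $1-\alpha$ on staying outside. Hence $G_C\le1/\gamma_T$, and

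$$\sum_C\log G_C\le k\log2+m\log\frac1{\alpha\beta}+(T\beta+kT\alpha)\log4.$$

Now apply (2). ∎

## 4 Lookback Share for Sleeping Experts

The factor $\beta$ above is the second payment. One might try to avoid it by storing the maximum, $v\gets\max(v,a\circ r_t)A$. For experts whose states change, this is too expensive. If the state is redrawn uniformly and revealed in every round, then $|v|$ grows by almost $|a|$ per round, as long as it is small compared to $n|a|$.

We therefore fix a future round $e$ and take the maximum over $t$ of $(a\circ r_t)A^{e-t}$. These vectors all describe the state at the same time $e$, so state transitions leave them unchanged. Only new evidence and newly woken weight move them, and both can be paid for.

### 4.1 Options and Plans

Let $D$ be a power of two, and divide time into *epochs* of $D$ rounds. An *option* $o$ consists of an interval $I_o$ inside an epoch, with last round $e_o$, and a *rate* $\alpha_o\in(0,\frac12]$.

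**Definition 2 (Plan).** A *plan* is a finite family of options, repeated in every epoch, with two properties.

1. It contains the *slow option*, whose interval is the whole epoch and whose rate is $\alpha_*=1/(2D)$.
2. For all rounds $\tau<\tau'$ of one epoch, some option has $\tau\in I_o$, $e_o<\tau'$ and $\alpha_o(\tau'-e_o-1)\le1$.

Its *size* is $S=\sum_o1/(2D\alpha_o)$, summed over one epoch.

**Example 4.1 (Prefix plan).** Take the slow option, and every initial interval of the epoch with rate $\frac12$. Property 2 holds with $e_o=\tau'-1$. The size is $S=2$.

**Example 4.2 (Dyadic plan).** For $j=0,\ldots,\log_2D$, cut the epoch into blocks of length $2^j$ and give them rate $2^{-j-1}$. Property 2 holds for the block containing $\tau$ with $j=\lfloor\log_2(\tau'-\tau)\rfloor$. The size is $S=1+\log_2D$.

### 4.2 Main Result: Construction of the Algorithm

Put $\Lambda=1+\log n$, and give option $o$ the *stake*

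$$\beta_o=\frac1{4DS\Lambda\,\alpha_o},\qquad\text{so that in each epoch}\quad\sum_o\beta_o=\frac1{2\Lambda}.\tag{4}$$

The algorithm maintains awake weights $a$, a reservoir $v_\alpha$ for each rate in the plan, and a record $y_o$ for each open option.

**Algorithm 1 (Lookback share).** Start with $a=v_{\alpha_*}=\pi/4$ and all other reservoirs empty. In round $t$:

1. *Open* each option whose interval starts at $t$, setting $y_o\gets(1/n,\ldots,1/n)$.
2. *Wake.* For each rate $\alpha$, set $a\gets a+\frac\alpha2v_\alpha$ and then $v_\alpha\gets(1-\alpha)v_\alpha$.
3. *Predict* with weights $\lambda(q)=a(q)f(q)$, where
$$f(q)=1+\sum_{o\text{ open}}\beta_o\sum_{q'}A^{e_o-t}(q,q')\log\frac1{y_o(q')}.$$
4. *Update* $a\gets a\circ r_t$.
5. *Record* $y_o\gets\max(y_o,\,aA^{e_o-t})$ for each open option.
6. *Close* each option with $e_o=t$, setting $v_{\alpha_o}\gets v_{\alpha_o}+\beta_oy_o$.
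7. *Evolve.* Multiply $a$ and all reservoirs by $A$. If $t$ ends an epoch, also halve them.

### 4.3 Running Time

We count arithmetic operations, given the predictions of the states. The prefix plan needs $O(n^2D)$ per round.

In the dyadic plan one option of each length is open. Their last rounds satisfy $t=e_0\le e_1\le\cdots$, with $e_{j+1}-e_j\in\{0,2^j\}$. Precompute the matrices $A^{2^j}$ in $O(n^3\log D)$ operations. Then step 5 needs at most $\log_2D$ matrix–vector products, and so does $f$ by Horner's rule. A round therefore takes $O(n^2\log D)$ operations.

### 4.4 Loss Bound

**Theorem 2.** *Run Algorithm 1 with a plan of size $S$, where $D$ is the least power of two with $D\ge kT/m$. Then for all data, base-expert predictions, $(k,m)$-partitions and choices of experts,*

$$R^{\rm sl}\le\underbrace{m\log\frac{kT}m}_{\text{Partition}}+\underbrace{(m+1)\big(\log(1+\log n)+\log S+7\big)}_{\text{Price of efficiency}}+\mathrm{Sel}.$$

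The prefix plan thus pays $\log\log n+O(1)$ per switch more than (3). The dyadic plan pays a further $\log(1+\log_2D)$ and runs in time nearly linear in $T$.

*Proof.* We first bound the total weight, and then trace the weight of one cell.

**The total weight.** Define

$$\Phi=|a|+\sum_\alpha|v_\alpha|+\sum_{o\text{ open}}\beta_o\sum_q\Big(y_o(q)+(aA^{e_o-t})(q)\log\frac1{y_o(q)}\Big).$$

The terms involving $a$ add up to $\sum_qa(q)f(q)$. We claim that at all times $1/n\le y_o\le1$ and

$$\Phi\le\tfrac12+\Lambda\sum_{o\text{ opened so far in this epoch}}\beta_o\le1.\tag{5}$$

This holds initially, and the second inequality follows from (4). While the claim holds, every term of $\Phi$ is nonnegative, so $|a|\le1$. Also $1\le f\le2$ by (4). We check the steps in turn.

- Opening $o$ adds $\beta_o(1+|a|\log n)\le\Lambda\beta_o$ to $\Phi$.
- Waking removes $\alpha|v_\alpha|$. It adds at most that amount, because $f\le2$.
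- Updating preserves $\sum_qa(q)f(q)$ by (1), and hence preserves $\Phi$.
- Recording may raise an entry $y$ to $z=(aA^{e_o-t})(q)\le|a|\le1$. The function $y\mapsto y+z\log(1/y)$ has derivative $1-z/y\le0$ for $y\le z$, so $\Phi$ does not increase.
- Closing moves $\beta_o|y_o|$ to a reservoir and drops a nonnegative term.
- Evolving preserves $\Phi$, because $(aA)A^{e_o-(t+1)}=aA^{e_o-t}$.

At the end of an epoch no option is open, so halving restores $\Phi\le\frac12$. This proves the claim.

**The weight of a cell.** Extend the data to $T'=D\lceil T/D\rceil$ rounds, by adding rounds that belong to no cell and have $r_t\equiv1$. This leaves $G_C$ unchanged. Let $C$ have $p$ segments. We trace a multiple $\gamma g_t$ of its forward vector through the algorithm, and account for the halvings at the end.

Suppose that $a\ge\gamma g_t$ after step 2 in the first round of a segment, and let $\tau$ be the last round of that segment. No weight leaves $a$, so $a\ge\gamma\,g_\tau\circ r_\tau$ after step 4 of round $\tau$.

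If the next segment starts at a round $\tau'$ in the same epoch, choose $o$ by property 2. In all other cases let $o$ be the slow option of the current epoch. Either way, $C$ contains no round in $\{\tau+1,\ldots,e_o\}$. From step 5 of round $\tau$ onwards,

$$y_o\ge\gamma\,(g_\tau\circ r_\tau)A^{e_o-\tau},$$

whatever outcomes follow. Hence $v_{\alpha_o}\ge\gamma\beta_o\,g_{e_o+1}$ at the start of round $e_o+1$. If there is a next segment, starting at $\tau'$, then after step 2 of that round

$$a\ge\gamma\,\frac{\beta_o\alpha_o}2\,(1-\alpha_o)^{\tau'-e_o-1}g_{\tau'}.$$

We now collect the factors.

- Every option has $\beta_o\alpha_o/2=1/(8DS\Lambda)$. When property 2 is used, the waiting factor $(1-\alpha_o)^{\tau'-e_o-1}$ is at least $\frac14$. Apart from waiting in the slow reservoir, each of the $p-1$ gaps therefore contributes at least $1/(32DS\Lambda)$.
- The initial weight $\frac14$, the first waking $\alpha_*/2$ and the final slow stake together contribute $1/(32DS\Lambda)$.
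- All waiting in the slow reservoir contributes at least $(1-\alpha_*)^{T'}\ge2^{-T'/D}$.
- The halvings contribute $2^{-T'/D}$.

At the end $|v_{\alpha_*}|\le1$ by (5). Therefore

$$G_C\le(32DS\Lambda)^p\,4^{\lceil T/D\rceil}.$$

The cell containing round 1 can start from $a$. It needs no first waking, so its bound improves by at least a factor $D$. There are at most $m+1$ segments in all, so

$$\sum_C\log G_C\le m\log D+(m+1)\log(32S\Lambda)+k\lceil T/D\rceil\log4.$$

Finally, $D\le2kT/m$, $\;k\lceil T/D\rceil\le2(m+1)$ and $\log(2\cdot32\cdot16)<7$. The theorem follows from (2). ∎

## 5 Lower Bounds for Efficient Algorithms

### 5.1 Noisy XOR

The mixture behind (3) can be computed in polynomial space, so we need a complexity assumption.

Take $K$ groups of $N$ variables over $\mathbb F_2$. A random equation picks one variable uniformly from each group. In the *planted* case its right-hand side is their sum under a hidden uniform assignment, flipped independently with probability $\eta$. In the *null* case it is a fair coin.

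Write $\mathrm{XOR}(K,\kappa)$ for the following statement: for every fixed $\eta\in(0,\frac12)$, no randomised polynomial-time test tells the two cases apart from $\lceil N^\kappa\rceil$ equations with error probability tending to zero. It follows from the usual formulation without groups, since a constant fraction of the equations there have the required form.

Hardness is conjectured for all $\kappa<K/2$ (see Feige, 2002; Alekhnovich, 2003; Barak and Moitra, 2016). Kothari et al. (2017) give sum-of-squares evidence, and Babakhani et al. (2026) give a recent account. We need only random equations, so the specially constructed easy instances of Błasiok et al. (2026) do not apply.

Call a forecaster *efficient* if its running time is polynomial in $T$, $n$, the number of outcomes and the length of its input. It may be randomised, and it is told $\mathcal H$, $T$, $k$ and $m$.

**Theorem 3.** *Assume $\mathrm{XOR}(4,\kappa)$ for all $\kappa<2$, and fix $0\le\rho<1$ and $c>0$. No efficient forecaster guarantees, for all inputs and all $(k,m)$-partitions, that*

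$$\mathbb E R^{\rm fr}\le m\log\frac{kT}m+\rho\,m\log\frac Tm+c\,m\log\log(nT)+(kn)^c.\tag{6}$$

*Nor does any efficient forecaster guarantee that*

$$\mathbb E R^{\rm sl}\le m\log\frac{kT}m+\rho\,m\log\log n+c\,m+(kn)^c.\tag{7}$$

*If we assume only $\mathrm{XOR}(K,\kappa)$ for some $K$ and some $\kappa>1$, both conclusions hold for $\rho<1/K$.*

The term $(kn)^c$ absorbs the selection cost under a uniform prior, and any other polynomial start-up cost.

### 5.2 Hard Graphs

A switch involves only two experts. We therefore need a hard system of equations in which each unknown is seen by only two parties.

Let $\Sigma=\mathbb F_2^b$. An *instance* consists of:

- a bipartite multigraph on the vertices $1,\ldots,V$, with $M$ edges;
- for each vertex $v$, a subspace $W_v\subseteq\mathbb F_2^{E_v}$, where $E_v$ is the set of edges at $v$;
- a label $z_e\in\Sigma$ for each edge.

Write $W_v^b\subseteq\Sigma^{E_v}$ for the vectors whose $b$ bit-slices all lie in $W_v$. From here on, asymptotic notation refers to $N\to\infty$ with all other constants fixed.

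**Lemma 1.** *Let $\rho'<1$ under the first assumption of Theorem 3, or $\rho'<1/K$ under the second. Fix a sufficiently large integer $s$, a rational $\eta\in(0,\frac12)$, and an efficiently computable $b=b(N)$ with $1\le b\le\log_2N$. There are efficiently samplable planted and null distributions on instances with the following properties.*

- *(a) $M$ and $V$ depend only on $N$. They satisfy $N\le M\le N^{O(1)}$ and $V\le2M/s$. Degrees are at most a constant $d$, and $\sum_v\dim W_v\le(1-\rho')M$.*
- *(b) The graph has Shannon entropy at least $M\log M-O(M)$.*
- *(c) In the null case, $z$ is uniform and independent of the graph and subspaces.*
- *(d) In the planted case, $z_e=\omega_v(e)+\omega_{v'}(e)+\nu_e$ on each edge $e=\{v,v'\}$. Here $\omega_v\in W_v^b$, and $\nu$ has at most $\eta Mb$ nonzero bits in expectation.*
- *(e) No polynomial-time test accepts planted instances with probability $\Omega(1)$ and null instances with probability $o(1)$.*

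*Proof.* We start from a *batch* of random equations with $b$ right-hand sides each. These are either all null, or all planted with independent assignments and noise.

**Construction from 4-XOR.** Take $\lceil N^{2-1/(3s^2)}\rceil$ equations. Call a pair of third and fourth variables *heavy* if it occurs in at least $s$ of them. Each pair occurs a binomial number of times with mean about $N^{-1/(3s^2)}$, so the expected number of heavy pairs is $\Theta(N^{2-1/(3s)})$.

Changing one equation changes the number of heavy pairs by at most one. By the bounded-differences inequality there are at least $H=s\lceil N^{2-1/(2s)}\rceil$ of them, except with exponentially small probability. We condition on this event.

Looking only at third and fourth variables, choose $H$ heavy pairs and $s$ equations for each. These $M=sH$ equations are the edges, and their right-hand sides are the labels. The chosen pairs are the left vertices. For them, $W_v$ is the space of constant vectors.

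Shuffle the $M$ equations uniformly. Looking only at the first two variables in the shuffled list, repeatedly remove a *bundle*: $s^2$ equations whose first two variables range over at most $2s$ variables in total. As $s$ is constant, bundles can be found by exhaustive search. Each bundle is a right vertex. Its space $W_v$ consists of the possible vectors of sums of the first two variables, and has dimension at most $2s$.

When no bundle remains, no pair of first two variables occurs $s^2$ times among the remaining equations, and the graph of those pairs contains no $K_{s,s}$. A $K_{s,s}$-free bipartite graph on $N+N$ vertices has $O(N^{2-1/s})$ edges (Kővári, Sós and Turán, 1954). So only $o(M)$ equations remain. Group these in list order into further right vertices of degree $s^2$, with $W_v$ the whole space.

Now $V=M/s+M/s^2$ and $\sum_v\dim W_v\le3M/s+o(M)$. This gives (a), and (c) and (d) hold by construction.

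For (b), note that the first two variables of the shuffled list are i.i.d. and independent of the shuffle. The bijection between the $M$ left and $M$ right edge ends is therefore uniform. Each graph arises from at most $(d!)^V$ bijections, so its entropy is at least $\log M!-V\log d!$.

**Construction from $K$-XOR.** Take $M/K=s\lceil N^{(1+\kappa)/2}\rceil$ equations. Each occurrence of a variable is an edge. Label the $K$ edges of an equation uniformly, subject to their sum being its right-hand side. A right vertex holds $s$ consecutive equations, and its space consists of the vectors that sum to zero on each of them.

In each of the $K$ groups, shuffle the occurrences. Then collect sets of $s$ occurrences of a common variable into left vertices, with $W_v$ the constant vectors. Group the $O(N)$ leftovers into sets of $s$ as well, with $W_v$ the whole space. Then

$$V=\frac Ms+\frac M{Ks},\qquad\sum_v\dim W_v\le\Big(1-\frac1K+\frac1s+o(1)\Big)M.$$

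This gives (a), and (c) is immediate. For (d), place each equation's noise on its first edge. For (b), apply the preceding argument to the $K$ independent bijections.

**Hardness.** Suppose that a test violates (e). Given a batch with a single right-hand side per equation, choose $i\in\{1,\ldots,b\}$ uniformly. Use the given right-hand sides as slice $i$, generate planted slices before it and null slices after it, and run the construction and the test. By telescoping, the acceptance probabilities for planted and null input differ by $\Omega(1/b)$.

The assumption supplies enough equations for $\lceil\log N\rceil^3$ disjoint batches. In each batch, add to the right-hand sides the values of the equations under a fresh uniform assignment. This makes the batches independent in both cases. Compare the acceptance frequency with that on equally many null batches of our own. By Hoeffding's inequality this decides between planted and null with error $o(1)$, contrary to the assumption. ∎

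### 5.3 Construction of the Data and the Experts

Choose $\rho'>\rho$ as allowed by Lemma 1, and put $\varepsilon=\rho'-\rho$. Take $s$ large and $\eta$ small, so that

$$\frac{10}s+\psi<\frac\varepsilon4,\qquad\text{where }\psi=\eta\log_2\frac1\eta+2\log_2\frac1{1-\eta}.\tag{8}$$

Let $b=\lfloor\log_2N\rfloor$ for freezing and $b=\lfloor\log_2\log N\rfloor$ for sleeping. Put $L=2^b$, and identify $\Sigma$ with $\{1,\ldots,L\}$.

**The Data.** An outcome consists of a *pad* and a *text*. The pads are independent and uniform on a set $\mathcal P$, specified below. We turn one instance into a *pass* of $T_0=(L+3)M+2V$ rounds.

By Euler's theorem, the edges of a connected multigraph with $2j$ vertices of odd degree split into $\max(1,j)$ trails. Cutting further if necessary, split our graph into exactly $V$ nonempty trails. Traverse them in uniformly random order, which gives every edge a tail and a head. The pass has two phases.

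1. *Walk.* Each edge in turn gets a block of rounds: one round whose text names its tail, a *window* of $L+1$ rounds with blank text, and one round whose text names its head.
2. *Messages.* Each vertex $v$, in a fresh uniformly random order, gets one round that names it and then a *message round* with text $\mu_v\in\Sigma^{E_v}$.

To define the messages, draw $\zeta\in\Sigma^M$ uniformly. Let $\mu_v$ be the restriction to $E_v$ of $\zeta$ if $v$ is a left vertex, and of $z+\zeta$ if $v$ is a right vertex.

The full data consist of $J$ passes built from independent planted instances.

**The Partition.** In a planted pass, put $\tau_e=\zeta_e+\omega_v(e)$, where $v$ is the left end of $e$. By (d),

$$\mu_v(e)=\tau_e+\omega_v(e)+\begin{cases}0&v\text{ left},\\ \nu_e&v\text{ right}.\end{cases}\tag{9}$$

There is one cell for each name $v$, used in all passes. It contains the rounds that name $v$ and the message rounds of $v$. In the window of $e$, the first $\tau_e$ rounds go to the tail and the rest go to the head. Thus the unknowns $\tau_e$ are the hidden switch times.

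A pass has $M$ switches inside windows and at most $2V$ others. We put

$$m_0=M+2V,\qquad k=V,\qquad m=Jm_0,\qquad T=JT_0.$$

**The Experts.** There is one learning expert for each name $v$, and each of its states has its own base expert. These predict pad and text independently.

In naming rounds they predict the text $v$ with certainty. In the message round of $v$, each state yields a *guess* $\hat\tau\in\Sigma^{E_v}$. Its base expert predicts the text as $\hat\tau$ plus a uniform element of $W_v^b$, with each bit then flipped with probability $\eta$. In all other rounds they predict a blank text.

If all guesses are right, then by (9), (a) and (d) the expected reference loss on the texts of a pass is at most

$$(1-\rho'+\psi)\,M\log L.\tag{10}$$

It remains to predict the pads in such a way that the state reveals the right guess.

**Frozen Experts Keep a Checksum.** Let $\mathcal P=\mathbb F_2^{b(d+1)}$. A state is a pair $(\sigma,\xi)\in\mathcal P^2$, and it predicts the pad $\xi$ with certainty. Initially $\sigma=0$ and $\xi$ is uniform. A transition sets $\sigma\gets\sigma+\xi$ with probability $1-1/L$ and resets $\sigma\gets0$ otherwise. It then draws a fresh uniform $\xi$.

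We bound the probability of a cell from below by keeping one state path: the one that matches all its pads and resets exactly after its message rounds. Summed over all cells, the pads and transitions then cost at most $T_0\log|\mathcal P|+V\log L+2T_0/L$ per pass.

On this path, $\sigma$ in a message round is the sum of the cell's earlier pads in the current pass. Let the guess be the first vector in $\Sigma^{E_v}$ whose switch times would produce the sum $\sigma$, or any vector if there is none. Different vectors select different sets of rounds, and the pads are independent of $\tau$. So the guess is wrong with probability at most $L^d/|\mathcal P|=1/L$. A wrong guess costs at most $db\log(1/\eta)$, which adds $O(M)$ per pass in expectation.

Here $n=V|\mathcal P|^2$ is polynomial in $N$.

**Sleeping Experts Keep Strings.** A checksum would not work for a sleeping expert, since it would include pads that were never shown. Instead let $\mathcal P=\{0,1\}$. A state consists of a clock modulo $T_0$ and $d$ strings of $L+1$ bits. The strings are drawn uniformly at the start of each pass and then stay fixed.

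Outside windows the pad is predicted uniformly. Inside a window, suppose that $j$ earlier blocks of this pass have named $v$. Expert $v$ then predicts the pads to be the successive bits of string $j+1$, or uniformly if $j=d$.

Keep only the following state paths. For each edge at $v$, its string agrees with the pads on the part of the window owned by $v$, and disagrees in the adjacent round of the other part. The longest agreeing prefix (for a tail) or suffix (for a head) then determines $\tau_e$ exactly, and we take this as the guess. The pads and this restriction together cost $(T_0+2M)\log2$ per pass.

Here $n=VT_02^{d(L+1)}$. Since $L=\Theta(\log N)$, this is polynomial in $N$, and $\log\log n\le\log L+O(1)$.

Combining these costs with (10), the expected reference loss per pass is in both schemes at most

$$T_0\log|\mathcal P|+\Big(1-\rho'+\psi+\frac2s\Big)M\log L+O(M).\tag{11}$$

The Markov chains do not depend on the instances or on $J$. During a walk, the base experts' predictions depend only on earlier outcomes. During a message phase they also use the graph, trails and subspaces, but nothing else. All of them can be computed in polynomial time.

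### 5.4 Proof of Theorem 3

Suppose that an efficient forecaster guarantees (6) or (7). Use the corresponding construction with $J=\lceil(kn)^c\rceil$, so that all sizes are polynomial in $N$.

**The total loss is small.** We have $T/m\le L+3$ and $L\to\infty$. For freezing, $\log\log(nT)=o(\log L)$. Since $m_0\le(1+4/s)M$, either guarantee bounds the expected regret per pass by

$$m_0\log V+\Big(1+\rho+\frac8s+o(1)\Big)M\log L.$$

Add (11) and use (8). For large $N$, the forecaster's expected loss in a uniformly chosen pass is at most

$$T_0\log|\mathcal P|+m_0\log V+(2-\varepsilon/2)\,M\log L.\tag{12}$$

**Nothing can be saved outside message rounds.** Expected log loss is at least entropy. The names in a walk determine the graph. Given the trails, they also determine the order of the trails up to $d^V$ possibilities, because at most $d$ trails start at any vertex. By (b), their entropy is therefore at least

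$$M\log M+\log V!-O(M).$$

Earlier passes and the advice during the walk give no further information about them.

In the message phase, each name is uniform among the unused names, given everything seen before. This contributes another $\log V!$. Since $M\ge V$, the expected loss in a pass outside its message rounds is at least

$$(T_0-V)\log|\mathcal P|+m_0\log V-O(M).\tag{13}$$

**The message rounds give a test.** Let $U=V\log|\mathcal P|+2M\log L$, which is the loss of uniform guessing on the message rounds of a pass. Let $Z$ be $U$ minus the forecaster's loss on those rounds, in a uniformly chosen pass. By (12) and (13), for large $N$,

$$\mathbb EZ\ge\frac\varepsilon3M\log L,\qquad\text{while always}\quad Z\le U=O(M\log L).$$

Hence $Z\ge\frac\varepsilon6M\log L$ with probability $\Omega(1)$.

Given an instance, choose $i\in\{1,\ldots,J\}$ uniformly. Run the forecaster on $i-1$ planted passes of our own, and then on a pass built from the given instance. Accept if $Z\ge\frac\varepsilon6M\log L$ in that pass. We have just shown that planted instances are accepted with probability $\Omega(1)$.

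For a null instance, $(\zeta,z+\zeta)$ is uniform and independent of the graph and subspaces, by (c). The outcome of each message round is then uniform on $\mathcal P\times\Sigma^{E_v}$, given everything seen before. Thus $\mathbb Ee^Z\le1$, and by Markov's inequality the test accepts with probability at most $L^{-\varepsilon M/6}=o(1)$. This contradicts (e). ∎

## 6 Conclusion

We studied local learners that are interrupted and later resumed. Without limits on computation, freezing and sleeping have the same worst-case cost per switch. In polynomial time they differ, provided noisy XOR is hard. A sleeping expert's state at a future time does not depend on when it was interrupted, so one running maximum covers all interruption times at a price of $\log\log n$. A frozen expert can record those times in its state, and this forces an efficient forecaster to pay for each of them twice.

### 6.1 Discussion and Future Work

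**Learning the Epoch Length.** Algorithm 1 depends on $k$ and $m$ only through $D$, a power of two below $2T^2$. Mixing over all such values adds $\log\log T+O(1)$ to the total regret and requires $O(\log T)$ copies of the algorithm.

**Scope of the Lower Bounds.** Theorem 3 is conditional, and it concerns guarantees that hold for all parameter values. The hard freezing instances have $n$ polynomial in $T/m$, and the hard sleeping instances have $T/m$ of order $\log n$. Both use time-varying base experts and an outcome space of polynomial size. We do not know whether ordinary HMMs on a fixed alphabet are equally hard.

**Sparse Transitions.** Our running times treat $A$ as a dense matrix. It is open whether the bound of Theorem 2 can be attained with work per round nearly linear in the number of nonzero transitions.
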